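\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hit}{\operatorname{hit}}
\newcommand{\one}{\mathbf 1}

\title{How Much Is an Outcome Label Worth in\\ Max-Reward Offline Reinforcement Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
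\maketitle

\begin{abstract}
A pass/fail label often records that something succeeded during an episode without recording what. We study offline reinforcement learning in which the label and the objective are both the maximum of $H$ latent per-step rewards. The guarantee of \citet{ren2026} for nonlinear outcomes requires that outcomes identify these rewards, which can fail for the maximum. We determine what is achievable without identification. For binary rewards, state--action concentrability $C$, and sample sizes $n$ from polynomial to exponential in $H$, the optimal approximation ratio is
\[
\Theta\Bigl(\min\bigl\{\sqrt C\,H^{1/4},\ C\sqrt{H/\log n}\bigr\}\Bigr),
\]
with no hidden logarithms. The lower bound holds even when the dynamics are known and a covered policy always succeeds. The ratio is $\Theta(C\sqrt H)$ with no labels and $1$ with process labels, so polynomially many outcome labels achieve the geometric mean of the two. Pessimism is not optimal here: its ratio is $\Theta(C\sqrt{H/\log n})$. The upper bounds extend to real-valued rewards with a logarithmic loss. Finally, replacing the maximum by any other order statistic, even the second largest reward, makes the ratio exponential in $H$.
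\end{abstract}

\section{Introduction}

In offline reinforcement learning from outcomes, each logged trajectory carries one label and its per-step rewards stay hidden. When the label is the sum of the rewards, state--action coverage suffices to learn a near-optimal policy \citep{jia2025,ren2026}. Many tasks instead ask for one success somewhere in the episode. A testing session passes if some input triggers a bug, and a search passes if some candidate is acceptable. The outcome is then the \emph{maximum} reward \citep{quah2006,gottipati2020,veviurko2024}.

\citet{ren2026} give two results for nonlinear outcomes. The first is an $\Omega(2^H)$ sample lower bound when every step must succeed. The second is an upper bound that scales with a coefficient $\kappa_\mu(\sigma)$, which measures how well outcomes determine the per-step rewards. They observe that this coefficient can be infinite for the maximum, since one large reward conceals all the others, and they obtain no guarantee in that case.

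For the maximum, however, concealment has a price. Only a success can hide another success, so an instance that hides much must have a behavior policy that succeeds often. The learner can then imitate that policy. This suggests that some fraction of the optimal value is always attainable, and leads to our question:
\begin{center}
\emph{What fraction of the optimal value can outcome labels secure\\ when they do not identify the rewards?}
\end{center}

We answer it up to constant factors. Say that a learner has \emph{ratio} $\rho$ if it attains a $1/\rho$ fraction of the value of every policy with concentrability at most $C$, up to a statistical error. For binary rewards the optimal ratios are as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Supervision & Optimal ratio & Reference\\
\midrule
No labels & $\Theta(C\sqrt H)$ & Theorem~\ref{thm:nolabel}\\
Outcome labels, pessimistic learner & $\Theta(C\sqrt{H/\log n})$ & Theorems~\ref{thm:upper} and~\ref{thm:pess}\\
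Outcome labels, any learner & $\Theta(\min\{\sqrt C H^{1/4},\,C\sqrt{H/\log n}\})$ & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
Process labels & $1$ & Remark~\ref{rem:process}\\
\bottomrule
\end{tabular}
\end{center}

At constant $C$, polynomially many outcome labels improve the ratio from $\sqrt H$ to $H^{1/4}$. Further labels change it only by a constant factor until there are $\exp(\Theta(\sqrt H))$ of them. A constant ratio takes $\exp(\Theta(H))$ labels.

\paragraph{Our contributions}
Our main result is the lower bound in the third row. It shows how much must be given up if the identification requirement of \citet{ren2026} is dropped. We match it with an algorithm that makes no identification assumption. We also show that the max--min rule, the usual basis of offline RL guarantees, improves on ignoring the labels by only a $\sqrt{\log n}$ factor. Last, we extend the exponential barrier of \citet{ren2026} from the smallest reward to the $k$-th largest for every $k\ge2$, in the form of exponential inapproximability (Theorem~\ref{thm:order}).

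\section{Preliminary}

\paragraph{MDPs and policies}
We consider finite, layered MDPs with horizon $H$, a fixed initial state $s_1$, transitions $P=(P_h)$, and mean rewards $r(s,a)\in[0,1]$. We write $x_h=(s_h,a_h)$ and $\tau=(x_1,\dots,x_H)$. The behavior policy $\mu$ is Markov. Other policies may be randomized and may depend on past states and actions. For a set $B$ of state--action pairs, $\hit B$ is the event that $x_h\in B$ for some $h$.

\paragraph{Outcomes and offline data}
Except in Section~\ref{sec:order}, the outcome and the objective are
\[
R(\tau;r)=\max_{h\le H}r(x_h),\qquad J(\pi)=\EE^\pi[R(\tau;r^\star)].
\]
The dataset $\cD$ consists of $n$ independent pairs $(\tau,Y)$ with $\tau\sim\mu$, $Y\in[0,1]$ and $\EE[Y\mid\tau]=R(\tau;r^\star)$. Empirical averages are written $\EE_\cD$ and $\PP_\cD$.

\begin{example}[Any-success outcome]\label{ex:any}
For binary rewards, $Y=R(\tau;r^\star)$ almost surely and $J(\pi)$ is the probability of at least one success. This outcome obeys the recursion $R_h=r_h+(1-r_h)R_{h+1}$ with $R_{H+1}=0$. It therefore has the affine, non-expansive and Lipschitz form studied by \citet{ren2026}.
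\end{example}

\paragraph{Models and coverage}
A model is a triple $M=(P_M,\mu_M,r_M)$. We write $\PP_M^\pi$ for the trajectory law of $\pi$ in $M$, $R_M=R(\cdot;r_M)$, and $J_M(\pi)=\EE^\pi_M[R_M]$. For the true model $M^\star=(P,\mu,r^\star)$ we write $\PP^\pi$, $R^\star$ and $J$. A policy is \emph{$C$-covered} in $M$, where $C\ge1$, if
\[
\PP_M^\pi(x_h=x)\le C\,\PP_M^{\mu_M}(x_h=x)\qquad\text{for all }h\text{ and }x.
\]
This is the usual condition $C_{sa}(\pi)\le C$. Let $\OPT_C(M)$ be the largest value of a $C$-covered policy in $M$. It is attained by compactness, and it is the optimal value whenever some optimal policy is $C$-covered. Logarithms are natural.

\section{Approximate Offline RL with Max-Reward Outcomes}

The learner is given $C$ and a finite class $\cM$ of models on common state and action spaces. Neither the transitions nor the behavior policy need be known.

\subsection{Algorithm}

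\paragraph{Version space}
Fix $\delta\in(0,1)$ and let $\eta=\sqrt{8\log(4|\cM|^2/\delta)/n}$. For $M,M'\in\cM$, let $E_{M,M'}=\{\tau:\PP_M^{\mu_M}(\tau)>\PP_{M'}^{\mu_{M'}}(\tau)\}$. The version space $\cV$ consists of the models $M$ such that, for all $M'\in\cM$,
\begin{subequations}
\begin{align}
\PP_M^{\mu_M}(E_{M,M'})-\PP_\cD(E_{M,M'})&\le\eta/2,\label{eq:test1}\\
\EE_\cD\bigl[\operatorname{sign}(R_M-R_{M'})\,(R_M-Y)\bigr]&\le\eta/2.\label{eq:test2}
\end{align}
\end{subequations}

\paragraph{Two decision rules}
Set $\ell=1$ if all rewards in $\cM$ are binary, and $\ell=\log n$ otherwise. Let
\[
\rho_1=7\sqrt{\ell C}\,H^{1/4},\qquad \rho_2=2\ell C\sqrt{H/\log n}.
\]
The \emph{competitive} and \emph{pessimistic} policies are
\begin{align}
\widehat\pi_1&\in\arg\max_\pi\min_{M\in\cV}\bigl\{J_M(\pi)-\OPT_C(M)/\rho_1\bigr\},\label{eq:comp}\\
\widehat\pi_2&\in\arg\max_\pi\min_{M\in\cV}J_M(\pi).\label{eq:pess}
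\end{align}
Both are arbitrary if $\cV$ is empty. The competitive rule asks for more in models where more is available. It will therefore pursue a reward that the data neither confirm nor exclude.

\subsection{Theoretical Analysis}

\begin{assumption}[Realizability]\label{ass:real}
$M^\star\in\cM$.
\end{assumption}

\begin{theorem}[Upper bounds without reward identification]\label{thm:upper}
Let $3\le n\le e^H$. Under Assumption~\ref{ass:real}, with probability at least $1-\delta$,
\begin{align}
J(\widehat\pi_1)&\ge\OPT_C(M^\star)/\rho_1-10CH^3\eta,\label{eq:up1}\\
J(\widehat\pi_2)&\ge\OPT_C(M^\star)/\rho_2-2Hn^{1/8}\sqrt\eta.\label{eq:up2}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The error terms decay as $n^{-1/2}$ and $n^{-1/8}$, and we have not optimized them.

To see where \eqref{eq:up1} comes from, take binary rewards and let $m=J(\mu)$. A covered policy hits any set with probability at most $O(C\sqrt H)$ times that of $\mu$. Moreover, the goals of all plausible models lie essentially in one common set, which $\mu$ hits with probability at most $2m$. These two facts force the models to overlap. We show that following the plan of a random plausible model, and switching to $\mu$ at a suitable time, earns $\Omega(\OPT_C^2/(C\sqrt H\,m))$ on average. Imitation earns $m$. The larger of the two is $\Omega(\OPT_C/(\sqrt CH^{1/4}))$.

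\subsection{Lower Bound}

Define
\[
\rho^\star(H,C,n)=\min\bigl\{\sqrt C\,H^{1/4},\ C\sqrt{H/\log n}\bigr\}.
\]
Below, $H_0$ is a sufficiently large universal constant.

\begin{theorem}[Lower bound for any-success outcomes]\label{thm:lower}
Let $H\ge H_0$, $C\ge8$ and $CH\le n\le e^{H/6000}$. There is a class $\cM$ with binary rewards and $\log|\cM|\le H$ that has the following properties.
\begin{enumerate}
\item All models share the same transitions and behavior policy.
\item Each model has a $C$-covered, deterministic, Markov policy of value $1$.
\item Every learner that uses $n$ outcome-labeled trajectories satisfies
\[
\min_{M\in\cM}\EE_{\cD\sim M}\bigl[J_M(\widehat\pi)\bigr]\le\frac{400}{\rho^\star(H,C,n)}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For constant $C$, the agent moves on a cycle of length $\Theta(H)$, and at the same time on a torus $\ZZ_w^H$. The hidden goal is the product of an arc of length $w$ and a secret hyperplane of the torus. Episodes that start near the arc receive a free success. The behavior policy is a random walk, so when $w\gg\sqrt{H\log n}$ only those episodes ever reach the arc. The labels then say nothing about the hyperplane.

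A policy that knows the hyperplane moves in a straight line and always succeeds. It is covered, because translations preserve the uniform distribution. A policy that does not know it can only diffuse in the normal direction. Such a policy earns $O(w/H)$ from free successes and $O(\sqrt H/w)$ from the goal. The two balance at $w=H^{3/4}$.

\begin{corollary}[Optimal ratio]\label{cor:sharp}
Let $H\ge H_0$, $C\ge8$ and $(CH)^{16}\le n\le e^{H/6000}$. Let $\cM$ range over classes with binary rewards, $\log|\cM|\le H$, and $\OPT_C(M)=1$ for all $M\in\cM$. Then
\[
\inf_{\cM}\ \sup_{\widehat\pi}\ \min_{M\in\cM}\EE_{\cD\sim M}\bigl[J_M(\widehat\pi)\bigr]=\Theta\bigl(1/\rho^\star(H,C,n)\bigr).
\]
\end{corollary}

\begin{remark}[Comparison with the all-success barrier]
In the hard instance of \citet{ren2026}, successes are exponentially rare. That cannot happen for any-success outcomes, since $J(\mu)\ge\OPT_C/(5C\sqrt H)$ by Lemma~\ref{lem:hit}. In Theorem~\ref{thm:lower} a large dataset contains many successes, and the learner can predict the labels of new behavior trajectories almost perfectly. The dynamics are known, so supplying a fixed realizable or Bellman-complete critic class does not help either.
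\end{remark}

\begin{remark}[Comparison with process supervision]\label{rem:process}
With per-step labels, apply \eqref{eq:test2} to each step separately, at the cost of a factor $H$ inside the logarithm in $\eta$. Every $M\in\cV$ then has $\EE^\mu|r_M(x_h)-r^\star(x_h)|\le\eta$ for all $h$. The maximum is $1$-Lipschitz in the $\ell_1$ norm, so Lemma~\ref{lem:conc} gives $|J_M(\pi)-J(\pi)|\le3HC\eta$ for each $C$-covered $\pi$. Hence \eqref{eq:pess} has ratio $1$, and the loss in Theorem~\ref{thm:lower} is due entirely to the form of supervision.
\end{remark}

\section{Offline RL without Labels and with Pessimism}

We first record the baseline against which outcome labels should be measured.

\begin{theorem}[No labels]\label{thm:nolabel}
Under Assumption~\ref{ass:real}, with probability at least $1-\delta$, some model passes the tests \eqref{eq:test1}, and every such model $M$ satisfies
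\[
J(\mu_M)\ge\OPT_C(M^\star)/(5C\sqrt H)-2H\eta.
\]
Conversely, for $H,C$ as in Theorem~\ref{thm:lower}, there is a class with binary rewards and properties 1 and 2 on which every learner that ignores the labels has worst-case expected value $O(1/(C\sqrt H))$.
\end{theorem}

When $P$ and $\mu$ are known, call a learner \emph{pessimistic} if it solves \eqref{eq:pess} for some $\cV\subseteq\cM$ that contains every model reproducing all observed labels. This allows any confidence radius and any tie-breaking rule, and it includes $\widehat\pi_2$.

\begin{theorem}[Lower bound for pessimism]\label{thm:pess}
Let $H,C,n$ be as in Theorem~\ref{thm:lower}. There is a class with binary rewards, common $P$ and $\mu$, and $\log|\cM|\le H$, together with $M^\star\in\cM$, such that $\OPT_C(M^\star)=1$ and every pessimistic learner has
\[
\EE[J(\widehat\pi)]\le\frac{300}{C}\sqrt{\frac{\log n}{H}}.
\]
\end{theorem}

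Both theorems are proved in Appendix~\ref{app:variants}. On the class of Theorem~\ref{thm:pess}, the competitive rule still earns $\Omega(C^{-1/2}H^{-1/4})$ from polynomially many samples. Pessimism fails because one plausible model has no hidden goal. An arbitrarily small certain reward then outweighs any attempt to find the goal.

\section{Outcome-Based RL with Other Order Statistics}\label{sec:order}

Now let $R(\tau;r)$ be the $k$-th largest reward along $\tau$. For binary rewards, an episode passes when at least $k$ steps succeed. The case $k=1$ is treated above, and $k=H$ is the all-success outcome. The change from polynomial to exponential ratio occurs already at $k=2$.

\begin{theorem}[Exponential inapproximability]\label{thm:order}
Let $H\ge4$ and $2\le k\le H$. There is a class of at most $2^H$ models with binary rewards and common $P$ and $\mu$, each having a $2$-covered optimal policy of value $1/4$, such that every learner satisfies
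\[
\min_{M\in\cM}\EE_{\cD\sim M}\bigl[J_M(\widehat\pi)\bigr]\le3(n+1)e^{-H/8}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:order}. For $k\ge2$ a failure can conceal a success, so hiding a reward no longer raises the value of the behavior policy.

\section{Conclusion}

For max-reward outcomes, coverage without reward identification gives a polynomial approximation ratio, and for binary rewards we determined its order. Polynomially many outcome labels improve the ratio of imitation to its square root. Obtaining this improvement requires a rule other than max--min pessimism. No other order statistic admits a subexponential ratio from polynomially many samples.

\paragraph{Limitations.}
Our upper bounds use a realizable model class rather than a critic class, output history-dependent policies, and are not computationally efficient. For real-valued rewards, the upper and lower bounds differ by logarithmic factors. The hard instances have exponentially many states, so better ratios may be possible in small tabular MDPs.

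\begin{thebibliography}{99}\small

\bibitem[Balkanski et~al.(2017)]{balkanski2017}
E.~Balkanski, A.~Rubinstein, and Y.~Singer. The limitations of optimization from samples. \emph{STOC}, 2017.

\bibitem[Bhardwaj et~al.(2023)]{bhardwaj2023}
M.~Bhardwaj, T.~Xie, B.~Boots, N.~Jiang, and C.-A. Cheng. Adversarial model for offline reinforcement learning. \emph{NeurIPS}, 2023.

\bibitem[Blum and Kalai(1998)]{blum1998}
A.~Blum and A.~Kalai. A note on learning from multiple-instance examples. \emph{Machine Learning}, 30, 1998.

\bibitem[Chatterji et~al.(2021)]{chatterji2021}
N.~Chatterji, A.~Pacchiano, P.~Bartlett, and M.~Jordan. On the theory of reinforcement learning with once-per-episode feedback. arXiv:2105.14363, 2021.

\bibitem[Chen et~al.(2025)]{chen2025}
F.~Chen, Z.~Jia, A.~Rakhlin, and T.~Xie. Outcome-based online reinforcement learning: Algorithms and fundamental limits. arXiv:2505.20268, 2025.

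\bibitem[Devroye and Lugosi(2001)]{devroye2001}
L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem[Dietterich et~al.(1997)]{dietterich1997}
T.~Dietterich, R.~Lathrop, and T.~Lozano-P\'erez. Solving the multiple instance problem with axis-parallel rectangles. \emph{Artificial Intelligence}, 89, 1997.

\bibitem[Fan et~al.(2024)]{fan2024}
Y.~Fan et~al. How to solve contextual goal-oriented problems with offline datasets? arXiv:2408.07753, 2024.

\bibitem[Gottipati et~al.(2020)]{gottipati2020}
S.~K. Gottipati et~al. Maximum reward formulation in reinforcement learning. arXiv preprint, 2020.

\bibitem[Jia et~al.(2024)]{jia2024}
Z.~Jia, A.~Rakhlin, A.~Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091, 2024.

\bibitem[Jia et~al.(2025)]{jia2025}
Z.~Jia, A.~Rakhlin, and T.~Xie. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. arXiv:2502.10581, 2025.

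\bibitem[Kakade and Langford(2002)]{kakade2002}
S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.

\bibitem[Quah and Quek(2006)]{quah2006}
K.~H. Quah and C.~Quek. Maximum reward reinforcement learning: A non-cumulative reward criterion. \emph{Expert Systems with Applications}, 31, 2006.

\bibitem[Ren and Xie(2026)]{ren2026}
X.~Ren and T.~Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.

\bibitem[Sabato and Tishby(2012)]{sabato2012}
S.~Sabato and N.~Tishby. Multi-instance learning with any hypothesis class. \emph{JMLR}, 13, 2012.

\bibitem[Uehara and Sun(2022)]{uehara2022}
M.~Uehara and W.~Sun. Pessimistic model-based offline reinforcement learning under partial coverage. \emph{ICLR}, 2022.

\bibitem[Veviurko et~al.(2024)]{veviurko2024}
G.~Veviurko, W.~B\"ohmer, and M.~de~Weerdt. To the max: Reinventing reward in reinforcement learning. arXiv:2402.01361, 2024.

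\bibitem[Xie et~al.(2021)]{xie2021}
T.~Xie, C.-A. Cheng, N.~Jiang, P.~Mineiro, and A.~Agarwal. Bellman-consistent pessimism for offline reinforcement learning. \emph{NeurIPS}, 2021.

\bibitem[Yuan et~al.(2025)]{yuan2025}
Y.~Yuan, F.~Chen, Z.~Jia, A.~Rakhlin, and T.~Xie. Trajectory Bellman residual minimization: A simple value-based method for LLM reasoning. arXiv preprint, 2025.

\bibitem[Zhu and Zhang(2023)]{zhu2023}
H.~Zhu and A.~Zhang. Provably efficient offline goal-conditioned reinforcement learning with general function approximation and single-policy concentrability. arXiv:2302.03770, 2023.

\end{thebibliography}

\clearpage
\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{Related Work}

\paragraph{Outcome-based RL}
The closest work is \citet{ren2026}, whose observation model and coverage notion we use. Their discussion of the maximum concerns recovery of the rewards, and it contains no upper or lower bound for policy learning. For additive outcomes, \citet{jia2025} and \citet{yuan2025} transfer errors between trajectory laws using only state--action coverage. Lemma~\ref{lem:hit} is in the spirit of their inequalities, with hitting probabilities in place of sums. Online learning from one label per episode is studied by \citet{chatterji2021} and \citet{chen2025}. The latter prove an exponential separation from process feedback in that setting.

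\paragraph{Offline RL theory}
Rule \eqref{eq:pess} is standard version-space pessimism \citep{xie2021,uehara2022}. Subtracting a model-dependent baseline is familiar from relative pessimism and minimax regret \citep{bhardwaj2023}, and \eqref{eq:comp} is minimax regret with a scaled benchmark. The tests defining $\cV$ are Scheff\'e tests \citep{devroye2001}. \citet{jia2024} also construct instances in which behavior trajectories are uninformative despite state--action coverage. Their result concerns evaluation with observed rewards and unknown dynamics.

\paragraph{Max-reward and goal-reaching RL}
\citet{quah2006}, \citet{gottipati2020} and \citet{veviurko2024} develop algorithms for the max-reward objective when rewards are observed. Offline guarantees for goal reaching use observed rewards or examples of goal states \citep{zhu2023,fan2024}. Our learner is told only that a goal was visited at some step.

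\paragraph{Multiple-instance learning and optimization from samples}
An any-success label is a bag label in the sense of \citet{dietterich1997}. Instance labels can be learned when the instances in a bag are i.i.d.\ \citep{blum1998}, and bag labels can be predicted under arbitrary dependence \citep{sabato2012}. Here the bags are Markov trajectories, and the learner must produce new positive bags. The view that an objective can be easy to predict and yet only approximable from samples comes from \citet{balkanski2017}, who study set functions.

\section{Technical Lemmas}

\subsection{Change-of-Measure Tools}

The next two lemmas hold in any model. Let $h_B$ be the first step with $x_h\in B$, with $h_B=\infty$ if there is none. All sums are restricted to $1\le h\le H$.

\begin{lemma}[Change of measure for hitting events]\label{lem:hit}
If $\pi$ is $C$-covered, then for every set $B$,
\[
\PP^\pi(\hit B)\le\Lambda\,\PP^\mu(\hit B),\qquad\text{where }\Lambda:=5C\sqrt H.
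\]
Consequently $J(\pi)\le\Lambda J(\mu)$.
\end{lemma}

\begin{proof}
Let $q(x)$ be the probability of hitting $B$ at or after $x$ when $\mu$ is followed from $x$. Let $v(s)=\EE_{a\sim\mu(\cdot\mid s)}q(s,a)$ and $p=v(s_1)=\PP^\mu(\hit B)$. Write $q_h=q(x_h)$, $v_h=v(s_h)$, $v_{H+1}=0$, and $\nu_h=\Var(v_{h+1}\mid x_h)$.

Under $\mu$, the sequence $v_1,q_1,v_2,q_2,\dots$ is a supermartingale in $[0,1]$. The function $\psi(z)=2z-z^2$ is increasing and nonnegative on $[0,1]$, and $\EE\psi(Z)=\psi(\EE Z)-\Var Z$. Applying this conditionally at each step and telescoping gives the first bound below. The second follows from $\EE^\mu v_h^2\le\EE^\mu v_h\le p$.
\begin{equation}\label{eq:qv}
\sum_h\EE^\mu\bigl[(q_h-v_h)^2+\nu_h\bigr]\le\psi(p)\le2p,\qquad \sum_h\EE^\mu v_h^2\le Hp.
\end{equation}
Since $q=1$ on $B$, every trajectory satisfies
\[
\one\{\hit B\}=p^2+\sum_{h\le h_B}(q_h^2-v_h^2)+\sum_{h<h_B}(v_{h+1}^2-q_h^2).
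\]
For $h<h_B$ we have $q_h=\EE[v_{h+1}\mid x_h]$, so the last summand has conditional mean $\nu_h$ under any policy. Also $q_h^2-v_h^2\le2v_h(q_h-v_h)_++(q_h-v_h)^2$. These bounds are nonnegative functions of $x_h$. We may therefore sum over all $h$ and apply coverage:
\[
\PP^\pi(\hit B)\le p^2+C\sum_h\EE^\mu\bigl[2v_h(q_h-v_h)_++(q_h-v_h)^2+\nu_h\bigr].
\]
Because $\EE^\mu[q_h\mid s_h]=v_h$, we have $\EE^\mu[2v_h(q_h-v_h)_+]=\EE^\mu[v_h|q_h-v_h|]$. Cauchy--Schwarz and \eqref{eq:qv} now give
\[
\PP^\pi(\hit B)\le p^2+C(\sqrt{2H}+2)p\le\Lambda p.
\]
For the last claim, take $B=\{r^\star\ge t\}$ and integrate over $t\in(0,1]$.
\end{proof}

\begin{lemma}[A small tilt of the behavior policy]\label{lem:tilt}
For every set $B$ and $\beta\in(0,1]$ there is a Markov policy $\pi_B$ with the following properties.
\begin{enumerate}
\item Every $C$-covered $\pi$ has $\PP^\pi(\hit B)\le(2C/\beta)\,\PP^{\pi_B}(\hit B)$.
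\item Every trajectory function $f$ with values in $[0,1]$ has $\EE^{\pi_B}f\le e^{\beta^2H/8}\sqrt{\EE^\mu f}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We define $\pi_B$ and its hitting probabilities $q,v$ backward in time, starting from $v=0$ after step $H$. Set $q(x)=1$ on $B$ and $q(x)=\EE[v(s')\mid x]$ elsewhere. At a state $s$, let $\bar v(s)=\EE_{a\sim\mu}q(s,a)$ and $A_s=\{a:q(s,a)>\bar v(s)\}$, and set
\[
\pi_B(a\mid s)=\mu(a\mid s)\bigl(1+\beta\one\{a\in A_s\}-\beta\mu(A_s\mid s)\bigr).
\]
This is a probability distribution, and
\[
v(s):=\EE_{a\sim\pi_B}q(s,a)=\bar v(s)+\beta g(s),\qquad g(s):=\EE_{a\sim\mu}\bigl(q(s,a)-\bar v(s)\bigr)_+.
\]
By construction $v(s_1)=\PP^{\pi_B}(\hit B)$.

Under $\mu$ we have $\EE[v(s_{h+1})\mid s_h]\le\bar v(s_h)=v(s_h)-\beta g(s_h)$. Hence $\sum_h\EE^\mu g(s_h)\le v(s_1)/\beta$. Telescoping as in the performance difference lemma \citep{kakade2002}, and then using $v\ge\bar v$ and coverage,
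\[
\PP^\pi(\hit B)-v(s_1)=\EE^\pi\sum_{h\le h_B}\bigl(q(x_h)-v(s_h)\bigr)\le C\sum_h\EE^\mu g(s_h)\le\frac C\beta v(s_1).
\]
This proves the first claim. At every state, $\EE_{a\sim\mu}[(\pi_B/\mu)^2]\le1+\beta^2/4$. The trajectory likelihood ratio therefore has second moment at most $e^{\beta^2H/4}$ under $\mu$, and Cauchy--Schwarz gives the second claim.
\end{proof}

\subsection{Concentration Lemma}

Let $\Delta_{M,M'}(x)=\TV(P_M(\cdot\mid x),P_{M'}(\cdot\mid x))$. Coupling two rollouts step by step shows that, for every policy $\pi$,
\begin{equation}\label{eq:sim}
\TV(\PP_M^\pi,\PP_{M'}^\pi)\le\sum_{h<H}\EE_M^\pi\Delta_{M,M'}(x_h).
\end{equation}

\begin{lemma}[Version space]\label{lem:conc}
With probability at least $1-\delta$, we have $M^\star\in\cV$, and all $M,M'\in\cV$ satisfy the following.
\begin{enumerate}
\item[(a)] $\TV(\PP_M^{\mu_M},\PP^\mu)\le\eta$ and $\EE^\mu|R_M-R^\star|\le\eta$.
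\item[(b)] $\EE^\mu\Delta_{M^\star,M}(x_h)\le2\eta$ for all $h<H$.
\item[(c)] $\TV(\PP_M^\mu,\PP^\mu)\le2(H-1)\eta$ and $\TV(\PP_M^\mu,\PP_M^{\mu_M})\le2H\eta$.
\item[(d)] $\TV(\PP_M^\pi,\PP_{M'}^\pi)\le4HC\eta$ whenever $\pi$ is $C$-covered in $M'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The tests involve $2|\cM|^2$ averages of variables in $[-1,1]$. By Hoeffding's inequality, all of them are within $\eta/2$ of their means except with probability $4|\cM|^2e^{-n\eta^2/8}=\delta$. For $M=M^\star$ both test statistics have mean zero, so $M^\star\in\cV$. For $M'=M^\star$ their means are the two quantities in (a), which proves (a).

Suppose the behavior laws of two models are within $\xi$ in total variation. Let $d,d'$ be their occupancies at step $h$ and $P,P'$ their transitions. Then
\begin{equation}\label{eq:kernel}
\EE_{x\sim d}\TV\bigl(P(\cdot\mid x),P'(\cdot\mid x)\bigr)=\TV(d\otimes P,d\otimes P')\le\TV(d\otimes P,d'\otimes P')+\TV(d',d)\le2\xi.
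\end{equation}
Taking $\xi=\eta$ gives (b), and then \eqref{eq:sim} and (a) give (c). Taking $\xi=2\eta$, with $d$ the behavior occupancy of $M'$, gives (d) by coverage and \eqref{eq:sim}.
\end{proof}

\section{Proof of the Upper Bounds}\label{app:upper}

We work on the event of Lemma~\ref{lem:conc}.

\subsection{The Competitive Rule}

There are finitely many deterministic policies and finitely many models, and mixtures of policies are policies. By von Neumann's minimax theorem, the game \eqref{eq:comp} has value at least $-10CH^3\eta$ provided that every distribution $\lambda$ on $\cV$ satisfies
\begin{equation}\label{eq:goal}
V:=\max_\pi\EE_{M\sim\lambda}J_M(\pi)\ \ge\ \EE_{M\sim\lambda}\OPT_C(M)/\rho_1-10CH^3\eta.
\end{equation}
Since $M^\star\in\cV$, this implies \eqref{eq:up1}. Statement \eqref{eq:goal} asserts only that a policy exists, so its proof may use $\mu$ and $r^\star$.

Fix $\lambda$, let $\pi_M$ attain $\OPT_C(M)$, and put $V'=V+4HC\eta$. Parts (a) and (c) of Lemma~\ref{lem:conc} give $J_M(\mu)\ge J(\mu)-2H\eta$, so
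\begin{equation}\label{eq:imit}
J(\mu)\le V'.
\end{equation}
Fix a level $t\in(0,1]$ and define
\[
G_M=\{x:r_M(x)\ge t\},\qquad m_t=\PP^\mu(R^\star\ge t),\qquad e_M(t)=\PP^\mu(R^\star<t\le R_M).
\]

\paragraph{Step 1: a small set contains nearly all plausible goals}
Let
\[
U=\Bigl\{x:\ \PP^\mu(x\in\tau,\ R^\star<t)\le\tfrac1{2H}\PP^\mu(x\in\tau)\Bigr\}.
\]
A trajectory contains $H$ pairs, so $\sum_{x\in U}\PP^\mu(x\in\tau)\le H\,\PP^\mu(\hit U)$. A union bound then gives $\PP^\mu(\hit U,R^\star<t)\le\frac12\PP^\mu(\hit U)$. Therefore
\begin{equation}\label{eq:U}
\PP^\mu(\hit U)\le2m_t.
\end{equation}
Outside $U$ the defining inequality is reversed, which gives
\begin{equation}\label{eq:outU}
\PP^\mu\bigl(\hit(G_M\setminus U)\bigr)\le2H\sum_{x\in G_M}\PP^\mu(x\in\tau,\ R^\star<t)\le2H^2e_M(t).
\end{equation}

\paragraph{Step 2: a switching policy}
Let $q_M(x)$ be the probability of hitting $G_M$ at or after $x$ when the true behavior policy $\mu$ is followed from $x$ under $P_M$. Let $\bar q=\EE_{M\sim\lambda}q_M$. For a threshold $u>0$, define
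\[
A=\{x:\bar q(x)>u\},\qquad B=U\setminus A.
\]
Write $x_A$ and $x_B$ for the first pairs of the trajectory in these sets. We set $q_M(x_A)=0$ if $A$ is not hit, and likewise for $B$.

Let $\tilde\pi$ draw $M'\sim\lambda$, follow $\pi_{M'}$ until it has played a pair in $A$, and follow $\mu$ afterwards. By Lemma~\ref{lem:conc}(d),
\[
J_M(\tilde\pi)/t\ \ge\ \EE_{M'\sim\lambda}\EE_M^{\pi_{M'}}q_M(x_A)\ \ge\ \EE_{M'\sim\lambda}\EE_{M'}^{\pi_{M'}}q_M(x_A)-4HC\eta.
\]
Average over $M\sim\lambda$. Since $\bar q>u$ on $A$ and $t\le1$, we obtain
\begin{equation}\label{eq:A}
\EE_{M\sim\lambda}\PP_M^{\pi_M}(\hit A)\le\frac{V'}{tu}.
\end{equation}

\paragraph{Step 3: goals outside $A$ are rarely reached}
A trajectory can hit $G_M\cap B$ only at or after $x_B$. The Markov property and Lemma~\ref{lem:conc}(c) give
\[
\PP_M^{\mu_M}\bigl(\hit(G_M\cap B)\bigr)\le\EE_M^\mu q_M(x_B)+2H\eta\le\EE^\mu q_M(x_B)+4H\eta.
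\]
Since $\bar q\le u$ on $B\subseteq U$, \eqref{eq:U} shows that the $\lambda$-average of the right side is at most $2um_t+4H\eta$.

Next, $G_M\setminus A\subseteq(G_M\cap B)\cup(G_M\setminus U)$. Apply Lemma~\ref{lem:hit} in the model $M$, and bound the second set by \eqref{eq:outU} and Lemma~\ref{lem:conc}(a). With $\bar e=\EE_{M\sim\lambda}e_M$, this gives
\begin{equation}\label{eq:notA}
\EE_{M\sim\lambda}\PP_M^{\pi_M}\bigl(\hit(G_M\setminus A)\bigr)\le\Lambda\bigl(2um_t+2H^2\bar e(t)+5H\eta\bigr).
\end{equation}

\paragraph{Step 4: balancing}
Add \eqref{eq:A} and \eqref{eq:notA}, and take the infimum over $u>0$:
\begin{equation}\label{eq:level}
\EE_{M\sim\lambda}\PP_M^{\pi_M}(R_M\ge t)\le\sqrt{8\Lambda m_tV'/t}+\Lambda\bigl(2H^2\bar e(t)+5H\eta\bigr).
\end{equation}
For binary rewards take $t=1$, so that $m_1=J(\mu)$ and $\bar e(1)\le\eta$. For general rewards, integrate \eqref{eq:level} over $t\in[1/n,1]$ and use
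\[
\int_0^1\bar e(t)\,dt\le\eta,\qquad\int_{1/n}^1\sqrt{m_t/t}\,dt\le\sqrt{J(\mu)\log n}.
\]
The levels below $1/n$ contribute at most $1/n\le\eta$. In both cases \eqref{eq:imit} yields
\[
\EE_{M\sim\lambda}\OPT_C(M)\le\sqrt{8\Lambda\ell}\,V'+8\Lambda H^2\eta\le\rho_1V'+40CH^{5/2}\eta.
\]
Divide by $\rho_1\ge7$ and substitute $V'=V+4HC\eta$. This proves \eqref{eq:goal}.\qed

\subsection{The Pessimistic Rule}

Let $\beta=\sqrt{\log n/H}\le1$. For $t\in(0,1]$, let $\pi_t$ be the policy of Lemma~\ref{lem:tilt} in the true model with $B=\{r^\star\ge t\}$. Put $V^\circ=\sup_tJ(\pi_t)$. Every $C$-covered $\pi$ satisfies $\PP^\pi(R^\star\ge t)\le2CV^\circ/(\beta t)$. Taking $t=1$ for binary rewards, and integrating over $[1/n,1]$ otherwise, gives
\[
\OPT_C(M^\star)\le\rho_2V^\circ+1/n.
\]
For $M\in\cV$, combine \eqref{eq:sim}, the second part of Lemma~\ref{lem:tilt}, and Lemma~\ref{lem:conc}(a,b):
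\[
|J_M(\pi_t)-J(\pi_t)|\le\EE^{\pi_t}|R_M-R^\star|+\sum_{h<H}\EE^{\pi_t}\Delta_{M^\star,M}(x_h)\le Hn^{1/8}\sqrt{2\eta}.
\]
Since $M^\star\in\cV$,
\[
J(\widehat\pi_2)\ge\min_{M\in\cV}J_M(\widehat\pi_2)\ge\sup_t\min_{M\in\cV}J_M(\pi_t)\ge V^\circ-Hn^{1/8}\sqrt{2\eta}.
\]
Finally $1/(n\rho_2)\le\sqrt\eta/2$, and \eqref{eq:up2} follows.\qed

\section{Lower Bounds for Outcome-based Learning}

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}}\label{app:lower}

\paragraph{Parameters}
The construction takes an integer $K\ge1$ and real numbers $D\ge1$ and $L$ with
\begin{equation}\label{eq:params}
8DK\le C,\qquad 4\log n\le L\le L_1:=H/1296.
\end{equation}
Let $T=\lfloor(H-2)/2\rfloor\ge H/3$ and $w=\lceil\sqrt{HL}\rceil\le2\sqrt{HL}$. Then $3w\le H/6\le T/2$. In the cycle $\ZZ_T$, define the \emph{core} $I=\{w,\dots,2w-1\}$ and the \emph{mask} $I^+=\{0,\dots,3w-1\}$. Let $p$ be the distribution on $\ZZ_T$ that gives mass $1/(DT)$ to each point of $I^+$ and spreads the remaining mass evenly over the other points. Then
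\[
\frac1{DT}\le p(y)\le\frac2T\qquad\text{for all }y.
\]

\paragraph{Transitions and behavior policy}
\begin{itemize}
\item At step 1 there is one action. It leads to a state $(y,z)$, where $y\sim p$ and $z$ is independent and uniform on $\ZZ_w^H$.
\item At step 2 the agent either \emph{enters} a copy $j\in[K]$, which leads to $(j,y,z)$, or \emph{quits}. Quitting leads to an absorbing state \textsf{win} with probability $1/n$, and otherwise to an absorbing state \textsf{lose}. The behavior policy enters each copy with probability $1/(KDTp(y))$ and quits with the remaining probability.
\item At a step $h\ge3$, the actions at $(j,y,z)$ are the pairs $(\alpha,\gamma)\in\{\pm1\}^2$. They lead to $(j,y+\alpha,z+\gamma e_h)$, where $e_h$ is the $h$-th unit vector. The behavior policy is uniform.
\end{itemize}
States are also indexed by their step, so the MDP is layered.

\paragraph{Rewards}
The visible reward $r^0$ equals $1$ at the step-2 states with $y\in I^+$ and at \textsf{win}. It is zero elsewhere. For
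\[
\theta=(j^\star,\omega,c)\in[K]\times\{\pm1\}^H\times\ZZ_w,
\]
the reward $r^\theta$ agrees with $r^0$, except that it also equals $1$ on the hidden goal
\[
\bigl\{(j^\star,y,z):\ y\in I,\ \langle\omega,z\rangle\equiv c\pmod w\bigr\}
\]
at steps $h\ge3$. Let $\cM$ consist of these $Kw2^H$ models. As $K\le n\le e^{H/6000}$, we have $\log(|\cM|+1)\le H$.

\begin{lemma}[A covered policy always succeeds]\label{lem:opt}
Let $\pi_\theta$ enter copy $j^\star$ and play $(+1,\omega_h)$ at each step $h\ge3$. Then $J_\theta(\pi_\theta)=1$, and $\pi_\theta$ is $C$-covered.
\end{lemma}

\begin{proof}
Each move increases both $y$ and $\langle\omega,z\rangle$ by one. Steps $3,\dots,H$ contain at least $2T$ states, so they include $w$ consecutive states with $y\in I$. On these states $\langle\omega,z\rangle$ takes every residue modulo $w$, so the goal is hit.

Under $\mu$, each entering pair at step 2 has probability $w^{-H}/(KDT)$. Independent translations preserve uniform measures. Hence each pair inside a copy has probability $w^{-H}/(4KDT)$ at every later step. Under $\pi_\theta$, the law of $(y,z)$ at each step is a fixed translate of its initial law, so each pair after step 1 has probability at most $2w^{-H}/T$. All ratios are at most $8DK\le C$.
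\end{proof}

\begin{lemma}[The labels conceal the goal]\label{lem:hide}
Label the same $n$ behavior trajectories by $r^\theta$ and by $r^0$. The two datasets coincide with probability at least $1-2/n$.
\end{lemma}

\begin{proof}
The two labels of a trajectory differ only if $y$ starts outside $I^+$ and later reaches $I$. For this, a simple random walk of at most $H$ steps must travel distance more than $w$. By the maximal Hoeffding inequality, the probability is at most $2e^{-w^2/(2H)}\le2e^{-L/2}\le2/n^2$. A union bound completes the proof.
\end{proof}

\begin{lemma}[Value without knowledge of $\theta$]\label{lem:blind}
For every fixed policy and uniformly random $\theta$, the probability of hitting the hidden goal is at most $5/(K\sqrt L)$. The probability of receiving a visible reward is at most $(18/D)\sqrt{L/H}+1/n$.
\end{lemma}

\begin{proof}
The second probability is at most $p(I^+)+1/n=3w/(DT)+1/n$, which gives the stated bound.

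For the first, the trajectory is independent of $\theta$, so we condition on it. Suppose it enters copy $j$, visits the torus points $z^{(3)},\dots,z^{(H)}$, and plays the signs $\gamma_3,\dots,\gamma_H$. Then
\[
\langle\omega,z^{(h)}\rangle\equiv\langle\omega,z^{(3)}\rangle+S_h\pmod w,\qquad S_h=\sum_{3\le i<h}\omega_i\gamma_i.
\]
Hitting the goal requires that $j^\star=j$ and that $c$ is one of these residues. There are at most $1+2\max_h|S_h|$ of them. Both $j^\star$ and $c$ are uniform and independent of $\omega$. Over the randomness of $\omega$, the sequence $(S_h)$ is a simple random walk, so Doob's $L^2$ inequality gives $\EE\max_h|S_h|\le2\sqrt H$. The probability is therefore at most
\[
\frac{1+4\sqrt H}{Kw}\le\frac5{K\sqrt L}.\qedhere
\]
\end{proof}

\paragraph{Combining the lemmas}
Run the learner on the two datasets of Lemma~\ref{lem:hide} with the same internal randomness. Its output on the $r^0$-labeled data is independent of $\theta$, so Lemma~\ref{lem:blind} applies to it. The two outputs agree with probability at least $1-2/n$. Thus
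\begin{equation}\label{eq:master}
\EE_\theta\,\EE_{\cD}\bigl[J_\theta(\widehat\pi)\bigr]\le\frac{18}D\sqrt{\frac LH}+\frac5{K\sqrt L}+\frac3n.
\end{equation}

\paragraph{Choice of parameters}
Let $C'=C/8\ge1$. The hypotheses give $4\log n\le L_1$. We take $H_0\ge1296^2$, so that $L_1\ge\sqrt H$.

If $C'\sqrt H\le L_1$, take $K=1$, $D=C'$ and $L=\max\{4\log n,\,C'\sqrt H\}$. Then $1/\sqrt L\le\sqrt{L/H}/C'$, so the first two terms of \eqref{eq:master} sum to at most
\[
\frac{23}{C'}\sqrt{\frac LH}=23\max\Bigl\{\frac2{C'}\sqrt{\frac{\log n}H},\ \frac1{\sqrt{C'}H^{1/4}}\Bigr\}\le\frac{368}{\rho^\star}.
\]

If $C'\sqrt H>L_1$, take $L=L_1$, $K=\lfloor(C'\sqrt H/L_1)^{1/2}\rfloor$ and $D=C'/K$. Then $1\le K\le\sqrt{C'}$, so $D\ge1$. Rounding down loses at most a factor of two in $K$. The first two terms therefore sum to at most
\[
\frac{18+10}{\sqrt{C'}H^{1/4}}\le\frac{80}{\rho^\star}.
\]

In both cases \eqref{eq:params} holds, and $3/n\le3/(CH)\le3/\rho^\star$. This proves Theorem~\ref{thm:lower}.\qed

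\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Theorem~\ref{thm:lower} bounds the minimax value from above. For the other direction, apply Theorem~\ref{thm:upper} with $\delta=1/2$, so that $\eta\le5\sqrt{H/n}$. For $n\ge(CH)^{16}$, both error terms are $O(C^{-2}H^{-3/4})$. Both $1/\rho_1$ and $1/\rho_2$ are at least $1/(7C\sqrt H)$, so for $H\ge H_0$ each error is at most half of its main term. The better of the two rules then has value at least $1/(14\rho^\star)$ with probability at least $1/2$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:nolabel} and~\ref{thm:pess}}\label{app:variants}

\begin{proof}[Proof of Theorem~\ref{thm:nolabel}]
On the event in the proof of Lemma~\ref{lem:conc}, $M^\star$ passes \eqref{eq:test1}, and every $M$ that passes has $\TV(\PP_M^{\mu_M},\PP^\mu)\le\eta$. By \eqref{eq:sim} and \eqref{eq:kernel}, $\TV(\PP_M^{\mu_M},\PP^{\mu_M})\le2(H-1)\eta$. Hence $J(\mu_M)\ge J(\mu)-2H\eta$, and Lemma~\ref{lem:hit} gives the first claim.

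For the converse, use the construction above with all visible rewards removed, and take $D=1$, $K=\lfloor C/8\rfloor$ and $L=L_1$. Lemma~\ref{lem:opt} is unaffected. Unlabeled data are independent of $\theta$, so Lemma~\ref{lem:blind} bounds the average value by $5/(K\sqrt{L_1})=O(1/(C\sqrt H))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pess}]
Take $K=1$, $D=C/8$ and $L=4\log n$, and add to $\cM$ the model $M^0$ with reward $r^0$. Let the true reward be any $r^\theta$.

By Lemma~\ref{lem:hide}, with probability at least $1-2/n$ the model $M^0$ reproduces all labels, and so lies in $\cV$. Every reward in the class is at least $r^0$ pointwise. On this event the pessimistic learner therefore maximizes $J_{M^0}$.

In $M^0$, at a step-2 state with $y\notin I^+$, entering has value $0$ and quitting has value $1/n$. Each such state has positive probability, so every maximizer quits at all of them. Its true value is then at most $p(I^+)+1/n$. Consequently
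\[
\EE[J(\widehat\pi)]\le\frac{18}D\sqrt{\frac LH}+\frac3n\le\frac{288}C\sqrt{\frac{\log n}H}+\frac3{CH}\le\frac{300}C\sqrt{\frac{\log n}H}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}\label{app:order}

\paragraph{Construction}
Let $b=\lfloor(H-2)/2\rfloor$. The single action at step 1 leads to a uniform state $z\in\ZZ_{4b}^H$. At each step $h=2,\dots,2b+1$, the action $\gamma_h\in\{\pm1\}$ moves $z$ to $z+\gamma_he_h$, and $\mu$ is uniform. Later steps have one action, which leaves $z$ unchanged.

Models are indexed by $\omega\in\{\pm1\}^H$, and inner products are taken modulo $4b$. The reward at step 2 is $\one\{\langle\omega,z\rangle\in\{0,\dots,b-1\}\}$. The reward at step $2b+2$ is $\one\{\langle\omega,z\rangle\in\{2b,\dots,3b-1\}\}$. A fixed set of $k-2$ other steps has constant reward $1$, and the remaining steps have reward $0$. The $k$-th largest reward is thus $1$ exactly when both special steps succeed.

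\paragraph{Coverage}
Step 2 succeeds with probability $1/4$ under every policy. The policy $\gamma_h=\omega_h$ increases $\langle\omega,z\rangle$ by $2b$, so it has value $1/4$ and is optimal. Under this policy and under $\mu$, the state is uniform at every step after the first. Hence the policy is $2$-covered.

\paragraph{Indistinguishability}
Let $S=\sum_{h=2}^{2b+1}\omega_h\gamma_h$. Success requires $S$ to be congruent to an element of $\{b+1,\dots,3b-1\}$, and hence $|S|>b$. If the $2b$ products $\omega_h\gamma_h$ are independent uniform signs, Hoeffding's inequality bounds this probability by
\[
2e^{-b/4}\le3e^{-H/8}.
\]
This applies to a behavior trajectory for each fixed $\omega$. So all $n$ labels are zero except with probability $3ne^{-H/8}$.

The learner's output on the same trajectories with all labels set to zero is independent of $\omega$. For uniform $\omega$, the bound therefore applies to a rollout of that output as well. Adding the two contributions gives an average value of at most $3(n+1)e^{-H/8}$.\qed

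\end{document}
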